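\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lex}{\mathrm{lex}}
\newcommand{\refi}{\mathrm{ref}}
\newcommand{\sev}{\mathrm{sev}}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\sevr}{\mathrm{sevr}}
\newcommand{\msev}{\mathrm{msev}}
\newcommand{\psev}{\mathrm{psev}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\up}{^{\uparrow}}

\title{On Complete Sets of Belief Change Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduction between belief change operators is uniform if its formulae do not
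depend on the plausibility order being changed. A set of operators is complete
if every transformation of total preorders over a finite propositional alphabet
reduces uniformly to it, allowing auxiliary variables and sequences of any
length. This article determines all complete sets among the ten operators in
Liberatore's study of mixed iterated revisions. A set is complete exactly when
it meets each of three explicit groups of operators. There are fourteen minimal
complete sets, all pairs. Lexicographic revision, refinement and severe
antiwithdrawal, to which all ten operators reduce non-uniformly, are not
complete: natural revision has no uniform reduction to them. Natural revision
alone expresses exactly the transformations that create no new ties. Together
with lexicographic revision and severe antiwithdrawal, it expresses every
transformation over three or more variables using a single auxiliary variable,
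which cannot be dispensed with.
\end{abstract}

\section{Introduction}

An agent that mixes several ways of changing its beliefs can obtain some of them
by combining others. Liberatore~\cite{mixed} considers ten operators on total
preorders and reduces them all to three: lexicographic revision, refinement and
severe antiwithdrawal. His reductions are of two kinds, as the cases of moderate
severe revision and natural revision show:
\[
C\,\msev(P)=C\,\sev(P)\,\lex(P),
\qquad
C\,\nat(P)=C\,\lex(\min(C,P)).
\]
The first is \emph{uniform}: the same sequence works for every order $C$. The
second can only be written down once $C$ is known. This is no obstacle for an
algorithm that has access to $C$, but it matters in other settings.

\begin{example}
A harbour office tells two skippers that the channel is open ($x$). Both believed
it closed. They disagree on whether the wind would be rising ($w$) if it were
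open, and their orders are
\[
[\neg x,\ x\wedge w,\ x\wedge\neg w]
\qquad\mbox{and}\qquad
[\neg x,\ x\wedge\neg w,\ x\wedge w].
\]
A natural revision by $x$ amounts to a lexicographic revision by $x\wedge w$ for
the first skipper, and by $x\wedge\neg w$ for the second. If the office
broadcasts to all boats without knowing their orders, it needs one sequence that
works for everybody. It may use a long sequence, and it may mention matters on
which nobody has an opinion. Which changes can it bring about in this way?
\end{example}

The question is one of functional completeness. A set of operators is
\emph{complete} if every map from orders to orders, over every finite alphabet,
is performed by a fixed sequence of them. The sequence may use auxiliary
variables. The initial order is indifferent to these, and the final order is
judged on the original alphabet only. Uniformity is what gives the question
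content: with $C$ known, one severe antiwithdrawal erases it and lexicographic
revisions then build any other order.

The answer depends on three groups of operators, whose definitions are recalled
in the next section.

\begin{center}
\begin{tabular}{l|cccccccccc}
 & $\lex$ & $\refi$ & $\sev$ & $\nat$ & $\res$ & $\rad$ & $\sevr$ & $\msev$ & $\psev$ & $\full$\\
\hline
merging & & & $\bullet$ & & & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$\\
reading & & & & $\bullet$ & $\bullet$ & & & & $\bullet$ & \\
writing & & $\bullet$ & & $\bullet$ & $\bullet$ & & $\bullet$ & & &
\end{tabular}
\end{center}

Informally, merging creates ties, reading combines information from different
levels of the order, and writing builds new levels inside the most plausible
class. The results are the following.

\begin{itemize}
\item A subset of the ten operators is complete if and only if it meets all three
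groups (Theorem~\ref{main}). No single operator is complete, and every complete
set contains one of fourteen complete pairs.

\item Natural, restrained and plain severe revision have no uniform reduction to
the other seven operators, already over two variables and with any number of
auxiliary ones (Theorem~\ref{noread}). Severe and full meet revision do reduce
uniformly to lexicographic revision, refinement and severe antiwithdrawal, with
one auxiliary variable (Theorem~\ref{short}).

\item Natural revision alone performs exactly the maps that create no new ties,
and so does restrained revision (Theorem~\ref{splitting}). The known reduction
from natural to lexicographic revision is thus reversed under uniformity.

\item Over three or more variables, lexicographic revision, natural revision and
severe antiwithdrawal perform every map with one auxiliary variable
(Theorem~\ref{one}). With none, even all ten operators do not
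(Theorem~\ref{zero}).
\end{itemize}

These are results on expressive power. The general constructions produce very
long sequences and are not meant as algorithms.

Section~\ref{prelim} gives the definitions. Section~\ref{incomplete} shows that
each group is needed, and Section~\ref{complete} that the three together
suffice. Section~\ref{aux} is about the number of auxiliary variables. Related
work is discussed in Section~\ref{concl}.

\section{Preliminaries}
\label{prelim}

\subsection{Total preorders}

Let $W$ be the set of models of a finite alphabet, and $N=|W|$. Formulae are
identified with their sets of models. All definitions below also make sense for
an arbitrary finite nonempty set $W$.

An \emph{order} is a total preorder, written as the list
$C=[C(0),\ldots,C(m)]$ of its nonempty classes from the most plausible to the
least. Models in the same class are \emph{tied}. The order is \emph{flat} if it
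has one class, and \emph{linear} if all classes are singletons. Its
\emph{reversal} is $[C(m),\ldots,C(0)]$. Its \emph{spheres}~\cite{grove} are the
sets $S_j=C(0)\cup\cdots\cup C(j)$, and they determine it.

\subsection{Operators}

Operators are only applied to consistent formulae. Given $C$ and $P$, let $i$ be
the least index such that $S_i$ meets $P$, and let $K=S_i\cap P=\min(C,P)$. The
table restates the definitions used in~\cite{mixed} in terms of spheres. Empty
and repeated sets are dropped, and $S_{-1}=\emptyset$.

\begin{center}
\begin{tabular}{lll}
operator & & spheres of the result\\
\hline
lexicographic revision~\cite{spohn,nayak} & $\lex(P)$ & all $S_j\cap P$, all $S_j\cup P$\\
refinement~\cite{papini} & $\refi(P)$ & all $S_j$, all $S_{j-1}\cup(S_j\cap P)$\\
severe antiwithdrawal~\cite{rottpag} & $\sev(P)$ & $S_j$ for $j\geq i$\\
natural revision~\cite{boutilier} & $\nat(P)$ & $K$, all $K\cup S_j$\\
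restrained revision~\cite{boothmeyer} & $\res(P)$ & those of $C\,\refi(P)\,\nat(P)$\\
very radical revision~\cite{rott09} & $\rad(P)$ & all $S_j\cap P$, and $W$\\
severe revision~\cite{rott09} & $\sevr(P)$ & $K$, and $S_j$ for $j\geq i$\\
moderate severe revision~\cite{rott09} & $\msev(P)$ & those of $C\,\sev(P)\,\lex(P)$\\
plain severe revision~\cite{rott09} & $\psev(P)$ & $K$, $S_j$ for $j>i$, and $W$\\
full meet revision~\cite{agm} & $\full(P)$ & $K$ and $W$
\end{tabular}
\end{center}

If $P\neq W$ then $C\,\rad(P)=C\,\lex(\neg P)\,\sev(P)\,\lex(P)$ for every
$C$~\cite{mixed}, while $\rad(W)$ changes nothing.

\subsection{Uniform reductions}

Adding auxiliary variables turns $W$ into $W\times Y$. The second component of a
model is its \emph{label}, and $\pi$ is the map that drops it. The \emph{lift}
$C\up$ of an order on $W$ has the spheres $S_j\up=S_j\times Y$. The
\emph{projection} of an order $D$ on $W\times Y$ has the spheres $\pi(S)$, for
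$S$ a sphere of $D$. Equivalently, it ranks each model of $W$ by its most
plausible extension. The minimal models of $Q\subseteq W$ in the projection are
$\pi(\min(D,Q\times Y))$, so the projection records exactly the conditional
beliefs of $D$ over the original alphabet.

\begin{definition}
Let $f$ be a map from orders on $W$ to orders on $W$. A sequence
$\sigma=\op_1(P_1)\ldots\op_L(P_L)$ over $W\times Y$ \emph{defines} $f$ if, for
every order $C$ on $W$, the projection of $C\up\sigma$ is $f(C)$. A set of
operators defines $f$ if some sequence of them does. It is \emph{complete} if it
defines every map over every finite alphabet.
\end{definition}

Any operator whose result is determined by the order and by its arguments gives
one such map for each choice of the arguments. A complete set therefore provides
uniform reductions for all such operators.

\begin{lemma}
\label{lift}
Let $\rho\colon V'\to V$ be onto. Replacing all spheres and formulae over $V$ by
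their preimages under $\rho$ commutes with each of the ten operators.
\end{lemma}

\begin{proof}
Preimages preserve unions, intersections, emptiness, nonemptiness and strict
inclusions. The table uses nothing else.
\end{proof}

Two consequences are used without further mention. First, $Y$ may be any finite
nonempty set, since several valuations of the auxiliary variables can stand for
the same label. Second, a construction may lift the current order to further
labels at any point, since this is the same as having them from the start and
not mentioning them earlier.

\section{Incomplete sets}
\label{incomplete}

Omitting any of the three groups forces a property on all definable maps. In
each case the property survives the use of auxiliary variables.

\subsection{Without merging}

\begin{definition}
A map $f$ is \emph{splitting} if, for every $C$, each class of $f(C)$ is
contained in a class of $C$.
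\end{definition}

The first lemma carries over to auxiliary variables the known observation that
some revisions never create ties~\cite{abilities}.

\begin{lemma}
\label{nomerge}
Every map defined by $\{\lex,\refi,\nat,\res\}$ is splitting.
\end{lemma}

\begin{proof}
These operators only split and reorder classes. Each class of $C\up\sigma$ is
therefore contained in some $C(j)\times Y$. Each class of the projection is
contained in the image under $\pi$ of a class of $C\up\sigma$.
\end{proof}

In particular, these operators do not define the map that flattens every order,
provided $N\geq 2$.

\subsection{Without reading}

Severe antiwithdrawal can reach a low level of the order, but it erases all
distinctions above that level in doing so. Lexicographic revision can put a copy
of these distinctions aside. The next lemma shows that the saved information can
never be recombined with the rest.

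Fix a nonempty proper subset $U$ of $W$. Let $A$ range over the orders on $U$,
and $B$ over the orders on $W\setminus U$. The concatenation $A\cdot B$ lists the
classes of $A$ and then those of $B$.

\begin{definition}
A family of orders $F(A,B)$ on a set $V$ is \emph{separable} if $V$ has a
partition into blocks $R_1,\ldots,R_k$, independent of $A$ and $B$, such that
$F(A,B)=F_1\cdots F_k$, where each $F_h$ is an order on $R_h$ that is either a
function of $A$ alone or a function of $B$ alone.
\end{definition}

\begin{lemma}
\label{separable}
If $f$ is defined by $\{\lex,\refi,\sev,\rad,\sevr,\msev,\full\}$, then
$f(A\cdot B)$ is separable for every choice of $U$.
\end{lemma}

\begin{proof}
The family $(A\cdot B)\up=A\up\cdot B\up$ on $V=W\times Y$ is separable. Suppose
an operator with formula $P$ is applied to a separable family $F_1\cdots F_k$.
Let $R_h$ be the first block that meets $P$. The index $h$ does not depend on $A$
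or $B$. Empty blocks are discarded in what follows.

\begin{itemize}
\item $\lex(P)$ gives the blocks $R_1\cap P,\ldots,R_k\cap P,R_1\setminus
P,\ldots,R_k\setminus P$, each ordered by a restriction of one $F_j$.
\item $\rad(P)$ gives the same first $k$ blocks, and then the flat block
$V\setminus P$.
\item $\refi(P)$ keeps the blocks and refines each $F_j$ separately.
\item $\sev(P)$ and $\sevr(P)$ put all of $R_1,\ldots,R_{h-1}$ into one class.
The new order on $R_1\cup\cdots\cup R_h$ is a function of $F_h$ alone, and this
union is taken as one block. The later blocks are unchanged.
\item $\full(P)$ gives an order on the single block $V$ that is a function of
$F_h$.
\item $\msev(P)$ is $\sev(P)\,\lex(P)$.
\end{itemize}

Every step thus preserves separability. So does projection: its blocks are the
sets $\pi(R_j)\setminus\pi(R_1\cup\cdots\cup R_{j-1})$, and the order on the
$j$-th is a function of $F_j$.
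\end{proof}

\begin{theorem}
\label{noread}
Let the alphabet have two variables, and let $P$ be one of them. None of the maps
$\nat(P)$, $\res(P)$ and $\psev(P)$ is defined by
$\{\lex,\refi,\sev,\rad,\sevr,\msev,\full\}$.
\end{theorem}

\begin{proof}
Write $W=\{p,p',q,q'\}$ and $P=\{p,p'\}$. Braces are omitted from singleton
classes. For $\nat(P)$ and $\res(P)$ take $U=\{q,q'\}$. Both operators act as
follows:
\begin{align*}
[q,q',p,p']&\mapsto[p,q,q',p'],\\
[q,q',p',p]&\mapsto[p',q,q',p],\\
[q',q,p,p']&\mapsto[p,q',q,p'].
\end{align*}
The model $p$ is first in one result and last in another, so a separable family
would have a single block. The first two lines show that the order on it depends
on $B$. The first and third show that it depends on $A$. This contradicts
Lemma~\ref{separable}.

For $\psev(P)$ take $U=\{p,q\}$:
\begin{align*}
[p,q,p',q']&\mapsto[p,q,p',q'],\\
[q,p,p',q']&\mapsto[p,\{q,p'\},q'],\\
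[q,p,q',p']&\mapsto[p,\{q,q'\},p'].
\end{align*}
Tied models lie in the same block, so one block contains $q$, $p'$ and $q'$. The
order on these three depends on $A$ by the first two lines, and on $B$ by the
last two.
\end{proof}

The harbour office therefore cannot obtain a natural revision from all possible
skippers by lexicographic revisions, refinements and severe antiwithdrawals,
however long the broadcast.

\subsection{Without writing}

\begin{lemma}
\label{nowrite}
If $f$ is defined by $\{\lex,\sev,\rad,\msev,\psev,\full\}$, then at least one of
the following holds:
\begin{enumerate}
\item[(a)] for every $C$, every sphere of $f(C)$ but the first is a sphere of $C$;
\item[(b)] there is a nonempty proper subset $Q$ of $W$ such that, for every $C$,
every sphere of $f(C)$ but the first contains $Q$ or is contained in it.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\rad$ and $\msev$ by their expressions in $\lex$ and $\sev$. Let
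$\op_1(P_1)\ldots\op_L(P_L)$ be the resulting sequence over $V=W\times Y$. Going
backwards from $R_L=V$, define
\[
R_{t-1}=
\begin{cases}
R_t\cap P_t & \text{if $\op_t=\lex$ and $R_t\cap P_t\neq\emptyset$,}\\
R_t & \text{otherwise.}
\end{cases}
\]
These sets are nonempty, increase with $t$ and do not depend on $C$. Let $\tau$ be
the least index with $\pi(R_\tau)=W$.

Fix $C$ and let $D_t$ be the order after $t$ steps. Let $\mathcal T$ be the family
of the sets $\pi(S\cap R_\tau)$ for $S$ a sphere of $D_\tau$. It contains $W$.
Call a sphere of $D_t$ \emph{covered} if a strictly smaller sphere of $D_t$ meets
$R_t$. The following is proved by induction on $t\geq\tau$:
\[
\text{every covered sphere $S$ of $D_t$ satisfies $\pi(S\cap R_t)\in\mathcal T$.}
\]
This is clear for $t=\tau$. For $t>\tau$, let $S'\subsetneq S$ be spheres of $D_t$
with $S'$ meeting $R_t$. Write $P=P_t$, and $S_0,S_1,\ldots$ for the spheres of
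$D_{t-1}$.

\emph{The step is $\sev$, $\psev$ or $\full$.} Then $R_{t-1}=R_t$. If $S=V$ then
$\pi(S\cap R_t)=W$. Otherwise $S=S_j$ with $j>i$, where $S_i$ is the first sphere
meeting $P$. The set $S'$ is either a sphere of $D_{t-1}$ or a subset of $S_i$.
In both cases $S$ is covered in $D_{t-1}$, and the induction hypothesis applies.

\emph{The step is $\lex$ and $R_t$ meets $P$.} If $S\supseteq P$, then $S\cap R_t$
contains $R_{t-1}$, which projects onto $W$. Otherwise $S=S_j\cap P$ and
$S'=S_h\cap P$ with $h<j$. Then $S_h$ meets $R_{t-1}$, so $S_j$ is covered, and
$S\cap R_t=S_j\cap R_{t-1}$.

\emph{The step is $\lex$ and $R_t$ misses $P$.} Neither $S$ nor $S'$ is contained
in $P$, so $S=S_j\cup P$ and $S'=S_h\cup P$ with $h<j$. Again $S_j$ is covered and
$S\cap R_t=S_j\cap R_{t-1}$.

Since $R_L=V$, all spheres of $D_L$ but the first are covered. All spheres of
$f(C)$ but the first are therefore in $\mathcal T$. If $\tau=0$, then $\mathcal T$
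consists of the spheres of $C$, which gives (a). If $\tau>0$, step $\tau$ is
lexicographic and $Q=\pi(R_\tau\cap P_\tau)$ is a nonempty proper subset of $W$.
Every sphere of $D_\tau$ contains $P_\tau$ or is contained in it, which gives (b).
\end{proof}

\begin{theorem}
\label{noreverse}
The set $\{\lex,\sev,\rad,\msev,\psev,\full\}$ does not define reversal over two
variables.
\end{theorem}

\begin{proof}
The second sphere of the reversal of a linear order on four models is not a
sphere of that order, so (a) fails. Every two-element set arises as such a second
sphere. Given $Q$, take two models outside it if $|Q|=1$, and one inside and one
outside otherwise. This set violates (b).
\end{proof}

\section{Complete sets}
\label{complete}

In this section $W$ is any finite nonempty set. One object is said to
\emph{determine} another if any two initial orders that give the same value to
the first also give the same value to the second.

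\subsection{Natural and restrained revision}

Let $\rev$ be either $\nat$ or $\res$. A step $\rev(P)$ \emph{promotes} the minimal
models of $P$, making them the first class. Between two models that are not
promoted it preserves a strict comparison. It also preserves a tie between them
if both are in $P$ or both are outside. In particular:
\begin{quote}
$(*)$ a model promoted at some step strictly precedes every model that has not
been promoted at that step or since.
\end{quote}
A revision by $Z\cup Z'$ thus promotes nothing from $Z$ if something in $Z'$ was
promoted more recently. This is the behaviour of a NOR gate.

\begin{theorem}
\label{splitting}
Natural revision alone defines exactly the splitting maps. The same holds for
restrained revision.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{nomerge}. For the other, let $f$ be splitting. When
$j$ exceeds the last index of an order, its class $j$ is taken to be its last
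class.

An order $C$ is determined by the bits $x_{ab}$ for $a,b\in W$, where $x_{ab}$ is
true if $a$ precedes $b$ or is tied with it. Take a circuit of NOR gates
$g_1,\ldots,g_s$, in topological order, with these bits as inputs. Choose it so
that, for each order $E$ on $W$ and each $0\leq j<N$, it has a separate gate
$o(E,j)$ that is true exactly when $C=E$.

The labels are the nodes of the circuit, both inputs and gates. Each node $u$ has
a nonempty \emph{cell} $Z_u\subseteq W\times\{u\}$. The cell of $x_{ab}$ is
$\{(a,x_{ab})\}$. The cell of $o(E,j)$ is $f(E)(j)\times\{o(E,j)\}$. Any other
cell is an arbitrary singleton. The sequence has four phases:
\begin{enumerate}
\item $\rev(Z_g)$ for $g=g_1,\ldots,g_s$;
\item $\rev(\{a,b\}\times\{x_{ab}\})$ for every input $x_{ab}$;
\item $\rev\bigl(Z_g\cup\bigcup_{u\text{ feeds }g}Z_u\bigr)$ for
$g=g_1,\ldots,g_s$;
\item $\rev\bigl(\bigcup_E Z_{o(E,j)}\bigr)$ for $j=N-1,\ldots,0$.
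\end{enumerate}

Each formula either contains a given cell or misses it. The order inside a cell
therefore never changes, and a step promotes from $Z_u$ either nothing or exactly
$T_u=\min(C\up,Z_u)$. Call $u$ \emph{marked} once $T_u$ has been promoted after
the end of phase~1. By $(*)$, if $u$ is marked then $T_u$ strictly precedes the
cells of all unmarked nodes.

The models $(a,x_{ab})$ and $(b,x_{ab})$ belong to no formula before their step in
phase~2. At that step they still compare as $a$ and $b$ do in $C$. Phase~2 thus
marks exactly the true inputs.

Consider the step for $g$ in phase~3. The gate $g$ is not yet marked, since its
cell has not been mentioned after phase~1. If a node feeding $g$ is marked, the
promoted models all lie in cells of marked nodes, and no new node is marked.
Otherwise, no cell feeding $g$ has had a promotion since $T_g$ was promoted in
phase~1. By $(*)$ the step then promotes exactly $T_g$. By induction, after
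phase~3 the marked nodes are exactly the true ones.

In phase~4, the only marked gate involved in the step for $j$ is $o(C,j)$. Its
whole cell is promoted, because $f(C)(j)$ lies in one class of $C$. The final
order begins with the classes $Z_{o(C,0)},\ldots,Z_{o(C,N-1)}$, so its projection
is $f(C)$.
\end{proof}

A single merging step removes the restriction to splitting maps. It flattens one
copy of $W$, while the position of another model records the initial order.

\begin{theorem}
\label{natpairs}
If $\rev\in\{\nat,\res\}$ and $\op\in\{\sev,\rad,\sevr,\msev,\psev,\full\}$, then
$\{\rev,\op\}$ is complete. One application of $\op$ suffices for each map.
\end{theorem}

\begin{proof}
Let $f$ be any map. Let $V_1=W\times Y_1$, where $Y_1$ consists of $0$ and of all
orders on $W$. For each $C$ choose a linear order $e(C)$ on $V_1$ that begins with
the models labelled $0$, followed by a model labelled $C$. The map that sends each
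$C\up$ to $e(C)$ and fixes all other orders on $V_1$ is splitting. By
Theorem~\ref{splitting}, a sequence of $\rev$ steps over some $V_2=V_1\times Y_2$
produces an order $D$ whose projection on $V_1$ is $e(C)$.

Let $P\subseteq V_2$ consist of the models whose label in $Y_1$ is not $0$. The
models of $K=\min(D,P)$ all have label $C$ in $Y_1$. The models that strictly
precede $K$ project onto $W$. Inspection of the table shows that each of the six
choices of $\op(P)$ puts these preceding models into one class, and leaves $K$ as
the set of minimal models of $P$. Hence $D'=D\,\op(P)$ determines $C$, and it has
a class $G$ that projects onto $W$.

Define $g(D')$ by ordering the models of $G$ as $f(C)$ orders their components in
$W$, and placing the other classes of $D'$ after $G$. Let $g$ fix the orders on
$V_2$ that do not arise as $D'$. The map $g$ is well defined and splitting, and
the projection of $g(D')$ on $W$ is $f(C)$. A second use of
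Theorem~\ref{splitting} completes the sequence.
\end{proof}

\subsection{Plain severe revision}

In this subsection an order on a set $V$ is written as the list of its spheres
$\langle S_0,S_1,\ldots\rangle$, continued forever by repeating $V$. No other set
is repeated. Plain severe revision obeys two rules:
\begin{align}
\langle T,S,S',\ldots\rangle\,\psev(P)&=\langle T\cap P,S,S',\ldots\rangle
&&\text{if $T$ meets $P$;}\label{shrink}\\
\langle T,S,S',\ldots\rangle\,\psev(P)&=\langle S\cap P,S',\ldots\rangle
&&\text{if $S$ meets $P$ but $T$ does not.}\label{pop}
\end{align}
Rule~\eqref{pop} reaches the next sphere and discards $T$. Some information about
$T$ can nevertheless be kept, because $T$ decides \emph{at which step} the rule
applies, and the formula of that step leaves a trace.

\begin{lemma}
\label{round}
Let $v_1,\ldots,v_L$ enumerate $V$, and let $Y=\{0,\ldots,L\}$. There is a
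sequence of $\psev$ steps that turns the lift of every order
$\langle T,S_1,S_2,\ldots\rangle$ on $V$ into
\[
\langle S_1\times\{1,\ldots,r\},\ S_2\times Y,\ S_3\times Y,\ldots\rangle,
\]
where $v_r$ is the last element of $T$ in the enumeration.
\end{lemma}

\begin{proof}
Apply $\psev(P_0)\ldots\psev(P_L)$, where
\[
P_s=(\{v_{s+1},\ldots,v_L\}\times\{0\})\cup(V\times\{1,\ldots,s\}).
\]
For $s<r$, rule~\eqref{shrink} applies and leaves
$(T\cap\{v_{s+1},\ldots,v_L\})\times\{0\}$ as the first sphere. At $s=r$,
rule~\eqref{pop} applies and makes $(S_1\times Y)\cap P_r$ the first sphere. Its
models with nonzero label are $S_1\times\{1,\ldots,r\}$. All later formulae
contain these, so only rule~\eqref{shrink} applies afterwards. Since $P_L$ has no
model labelled $0$, nothing else remains at the end.
\end{proof}

This sequence is called a \emph{round}. It retains only the last element of $T$.
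Severe revision can prepare the order so that this element identifies all of $T$.

\begin{lemma}
\label{rank}
Let $A_1,\ldots,A_L$ enumerate the nonempty subsets of $V$ by nondecreasing size.
For a suitable $Y\supseteq\{1,\ldots,L\}$, there is a sequence of $\sevr$ and
$\psev$ steps that turns the lift of every order $\langle T,S_1,S_2,\ldots\rangle$
on $V$ into
\[
\langle T\times\{1,\ldots,r\},\ S_1\times Y,\ S_2\times Y,\ldots\rangle,
\qquad\text{where } T=A_r.
\]
\end{lemma}

\begin{proof}
Let $Y=\{1,\ldots,L,e_1,\ldots,e_L\}$ and $Y_s=\{1,\ldots,s,e_{s+1},\ldots,e_L\}$.
For $s=1,\ldots,L$ apply
\[
\sevr(V\times\{e_s\})\quad
\psev\bigl(((V\setminus A_s)\times\{e_s\})\cup(V\times Y_s)\bigr)\quad
\psev(V\times(Y\setminus\{e_s\})).
\]
Inductively, the order before these three steps is
$\langle T\times F,S_1\times Y,\ldots\rangle$ with
$F\supseteq\{1,e_s,\ldots,e_L\}$. The first step adds the sphere $T\times\{e_s\}$
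in front.

If $T\not\subseteq A_s$, the second step shrinks this new sphere
by~\eqref{shrink}. The third discards it by~\eqref{pop}, leaving
$T\times(F\setminus\{e_s\})$ first. If $T\subseteq A_s$, the second step already
discards it, leaving $T\times(F\cap Y_s)$ first, and the third changes nothing.

In both cases $e_s$ is removed from $F$. In the second case, so are all numbers
greater than $s$. The least $s$ with $T\subseteq A_s$ is $r$, since the proper
supersets of $T$ are listed after it. The final value of $F$ is
$\{1,\ldots,r\}$.
\end{proof}

Refinement serves the same purpose in a different way. It makes the order linear,
so that each sphere has only one new element to be identified.

\begin{lemma}
\label{read}
Let $\op\in\{\sevr,\refi\}$. There are sets $V=W\times Y'$ and
$Y=\{0,\ldots,L\}$, and a sequence of $\op$ and $\psev$ steps over $V\times Y$,
that turns every $C\up$ into an order with first sphere
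$V\times\{1,\ldots,r(C)\}$, where $r$ is injective.
\end{lemma}

\begin{proof}
In this proof, $S\up$ is the lift of $S$ to the labels in use at that point.

\emph{Severe revision.} Apply Lemma~\ref{rank}, and then a round in which the
models with numeric labels are enumerated by increasing label. The last element
of $T\times\{1,\ldots,r\}$ has label $r$, which identifies $T$. The two sequences
together therefore turn $\langle T,S_1,S_2,\ldots\rangle$ into
$\langle S_1\up\times\{1,\ldots,r'\},S_2\up,\ldots\rangle$, where $r'$ determines
$T$. The new first sphere determines both $T$ and $S_1$.

Start from $C=\langle S_0,S_1,\ldots\rangle$ and do this $N$ times, with new labels
each time. By induction, after $j\geq1$ repetitions the order is
$\langle S_j\up\times\{1,\ldots,r_j\},S_{j+1}\up,\ldots\rangle$, and $r_j$
determines $S_0,\ldots,S_{j-1}$. Since $S_{N-1}=S_N=W$, the case $j=N$ is the
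claim.

\emph{Refinement.} Lift $C$ to $V_0=W\times\{0,1\}$. Apply $\refi(W\times\{0\})$,
and then $\refi(\{v\})$ for every $v\in V_0$. The result is a linear order
$\langle S_0,S_1,\ldots\rangle$ with $S_{2N-1}=V_0$. It determines $C$, since
$(a,0)$ precedes $(b,1)$ exactly when $a$ precedes $b$ or is tied with it in $C$.

Now apply $2N$ rounds. After $j$ of them the order has the form
$\langle T_j,S_{j+1}\up,\ldots\rangle$. The enumerations are chosen inductively,
independently of $C$, so that for $j\leq 2N-1$ the last element of $T_j$
determines $S_0,\ldots,S_j$. For $j=0$ any enumeration works, as $T_0=S_0$ is a
singleton.

Given the enumeration for $j$, the next round produces
$T_{j+1}=S_{j+1}\up\times\{1,\ldots,r\}$, where $r$ determines $S_0,\ldots,S_j$.
If $j+1\leq 2N-1$, enumerate the new models by increasing value of the new label.
Within each label $r$ that arises from some $C$, list first the models whose
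component in $V_0$ is in the set $S_j$ determined by $r$. The last element of
$T_{j+1}$ then has label $r$, and its component in $V_0$ is the only element of
$S_{j+1}\setminus S_j$. It therefore determines $S_0,\ldots,S_{j+1}$.

The last round produces the first sphere $V_0\up\times\{1,\ldots,r\}$, where $r$
determines $S_0,\ldots,S_{2N-1}$ and hence $C$.
\end{proof}

\begin{theorem}
\label{psevpairs}
The sets $\{\psev,\refi\}$ and $\{\psev,\sevr\}$ are complete.
\end{theorem}

\begin{proof}
Let $f$ be any map and let $\op$ be $\refi$ or $\sevr$. Apply Lemma~\ref{read}, and
write $r=r(C)\geq1$ and $T=V\times\{1,\ldots,r\}$. The next goal is a first sphere
that consists of one copy of $V$, with label $r$.

With refinement, apply $\refi(V\times\{s,\ldots,L\})$ for $s=1,\ldots,L$. This
sorts each class by decreasing label, so the first sphere becomes $V\times\{r\}$.

With severe revision, lift to a further label in $\{0,1,2\}$ and apply
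$\sevr(H_s)$ for $s=L,\ldots,0$, where
\[
H_s=(V\times\{s,\ldots,L\}\times\{2\})\cup(V\times Y\times\{s\bmod 2\}).
\]
After a step with $s>r$, the first two spheres are $T\times\{s\bmod 2\}$ and
$T\times\{0,1,2\}$. The next formula misses the first and meets the second. The
step $s=r$ therefore gives the first sphere
$(V\times\{r\}\times\{2\})\cup(T\times\{r\bmod 2\})$. The step $s=r-1$ reduces it
to $V\times\{r\}\times\{2\}$, which all later formulae contain.

In either case, call the first sphere $G$. For $0\leq j<N$, let $Q_j$ be the set of
models whose label in $Y$ is $r(E)$ for some order $E$ and whose component in $W$
lies in sphere $j$ of $f(E)$. These sets increase with $j$. Since $r$ is
injective, $G\cap Q_j$ projects exactly onto sphere $j$ of $f(C)$, and
$G\cap Q_{N-1}=G$.

Apply $\op(Q_{N-1})\ldots\op(Q_0)$. Inside $G$, each step can only split the first
class, so the final spheres contained in $G$ are the sets $G\cap Q_j$. All other
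spheres contain $G$ and project onto $W$. The projection of the final order is
$f(C)$.
\end{proof}

\subsection{The criterion}

\begin{theorem}
\label{main}
A subset of the ten operators is complete if and only if it meets each of the sets
\[
\{\sev,\rad,\sevr,\msev,\psev,\full\},\qquad
\{\nat,\res,\psev\},\qquad
\{\refi,\nat,\res,\sevr\}.
\]
An incomplete subset already fails to define some map over two variables. The
minimal complete subsets are the twelve pairs of Theorem~\ref{natpairs} and the
two pairs of Theorem~\ref{psevpairs}.
\end{theorem}

\begin{proof}
A subset that misses the first, second or third set fails over two variables by
Lemma~\ref{nomerge}, Theorem~\ref{noread} or Theorem~\ref{noreverse}, respectively.

Suppose it meets all three. If it contains $\nat$ or $\res$, it contains a pair of
Theorem~\ref{natpairs}. Otherwise it contains $\psev$ and one of $\refi$ and
$\sevr$, and Theorem~\ref{psevpairs} applies. No operator belongs to all three
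sets, so the fourteen pairs are minimal.
\end{proof}

\section{Auxiliary variables}
\label{aux}

\subsection{Short reductions}

Among the seven reductions to $\lex$, $\refi$ and $\sev$ in~\cite{mixed}, those of
$\rad$ and $\msev$ are already uniform. Those of $\nat$, $\res$ and $\psev$ cannot
be made uniform, by Theorem~\ref{noread}. The remaining two can, with one
auxiliary variable $y$. Its truth values are the labels $0$ and $1$.

\begin{theorem}
\label{short}
For every consistent $P$:
\begin{align*}
\sevr(P)&\text{ is defined by }\refi(\neg y)\,\sev(P\wedge y)\,\refi(P\wedge y),\\
\full(P)&\text{ is defined by }\lex(P)\,\lex(\neg y)\,\sev(y)\,\refi(y).
\end{align*}
If $P\neq W$ has at least three models, neither map is defined by
$\{\lex,\refi,\sev\}$ without auxiliary variables.
\end{theorem}

\begin{proof}
In the first sequence, $\refi(\neg y)$ splits each class into $C(j)\times\{0\}$
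followed by $C(j)\times\{1\}$. The second step makes $S_i\times\{0,1\}$ the first
class. The third splits $K\times\{1\}$ off its front, and leaves the classes
$C(j)\times\{0\}$ with $j>i$ intact. The projection has the spheres
$K,S_i,S_{i+1},\ldots$.

In the second sequence, the two revisions put the models of $W\times\{0\}$ first,
immediately followed by the class $K\times\{1\}$. The third step merges all of
these. The fourth splits them into $K\times\{1\}$ and $W\times\{0\}$. The
projection has the spheres $K$ and $W$.

Suppose a sequence without auxiliary variables defines one of the two maps.
Delete its steps with formula $W$, which change nothing. Some $\lex$ or $\refi$
step remains, since otherwise the flat order would stay flat. Let $Q$ be the
formula of the last one. In every final order, only the first class can meet both
$Q$ and its complement. Take $a\in Q$, $b\notin Q$ and $p\in P\setminus\{a,b\}$.
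Both maps fix $[\{p\},W\setminus\{p\}]$, whose second class contains $a$ and $b$.
This is a contradiction.
\end{proof}

\subsection{A single variable}

\begin{theorem}
\label{zero}
Over two or more variables, the only bijection defined by the ten operators
without auxiliary variables is the identity. In particular, reversal is not so
defined.
\end{theorem}

\begin{proof}
There are finitely many orders, so a composition is a bijection only if each step
is. If $P\neq W$, then $\refi(P)$ never produces the flat order, and the other
operators never produce an order with first class $W\setminus P$. If $P=W$, every
operator is the identity except $\full$, which never produces more than two
classes.
\end{proof}

One auxiliary variable is enough once natural revision takes the place of
refinement among the three basic operators. Let $M=W\times\{1\}$, identified with
$W$.

\begin{theorem}
\label{one}
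Let the alphabet have at least three variables, and let $f$ be any map. There is a
sequence $\sigma$ of $\lex$, $\nat$ and $\sev$ steps over $W\times\{0,1\}$ with the
following property. For every order $D$ whose restriction to $M$ is $C$, the order
$D\sigma$ places $M$ strictly before all other models and restricts to $f(C)$ on
$M$. In particular, $\sigma$ defines $f$.
\end{theorem}

\begin{proof}
At least eight models have label $0$. Choose four disjoint pairs $\{b^+,b^-\}$ of
them, called the \emph{bits} \textit{done}, \textit{ok}, \textit{fail} and
\textit{test}. The \emph{registers} are $M$ and these four pairs. The
\emph{content} of a register is the restriction of the current order to it. A bit
is true if $b^+$ strictly precedes $b^-$, and false if $b^-$ strictly precedes
$b^+$. Three kinds of instructions are available. Each changes the content of its
target register only.

\emph{Assignment.} The steps $\nat(\{b^+\})$ and $\nat(\{b^-\})$ make $b$ true and
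false, respectively.

\emph{Conditional step.} Let $R$ be a register, $A\subseteq R$ nonempty, $b$ a bit
other than $R$, and $\op\in\{\nat,\sev\}$. Consider
\[
\lex(R)\ \nat(\{b^+,b^-\})\ \op(A\cup\{b^-\}).
\]
After the first two steps, the order lists the more plausible model of $b$, then
$R$, then everything else. If $b$ is false, $\{b^-\}$ is the first class and the
third step does nothing. If $b$ is true, $b^-$ comes after $R$, and the third step
applies $\op(A)$ to the content of $R$. The model $b^+$ stays strictly before
$b^-$, and the models after $R$ are not affected. Using $b^+$ in the third step
negates the condition. Taking $R$ to be a bit, $A$ a singleton and $\op=\nat$
gives a conditional assignment.

\emph{Test.} Let $a\in M$, let $T$ be the first class of the content of $M$, and
let $\{t^+,t^-\}$ be the bit \textit{test}. Consider
\[
\nat(\{t^-\})\ \nat(M)\ \sev(\{a,t^-\})\ \nat(\{t^+\})\ \nat(M\cup\{t^-\}).
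\]
After two steps the order begins with $T$ and $\{t^-\}$. The third merges these
two classes exactly when $a\notin T$. The fourth puts $t^+$ first. The fifth
promotes $T$, together with $t^-$ if they were merged. Thus \textit{test} becomes
true if $a\in T$, and false otherwise.

The sequence $\sigma$ starts by making all bits false. It then contains the
following block for each order $E=[E(0),\ldots,E(m)]$ on $M$, with all loops
written out. It ends with $\lex(M)$.

\begin{enumerate}
\item Make \textit{ok} true. If \textit{done}, make it false.
\item For $j=0,\ldots,m$:
 \begin{enumerate}
 \item If \textit{ok}, apply $\nat(E(j)\cup\cdots\cup E(m))$ to $M$.
 \item Make \textit{fail} false. For each $a\in M$, test $a$, and make
 \textit{fail} true if the outcome differs from the truth value of $a\in E(j)$.
 Then, if not \textit{ok}, make \textit{fail} false.
 \item If \textit{fail}, apply $\nat(E(j-1))\ldots\nat(E(0))$ to $M$ and make
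 \textit{ok} false.
 \end{enumerate}
\item If \textit{ok}, apply $\sev(E(0))$ to $M$, then natural revisions by the
classes of $f(E)$ from the last to the first, and make \textit{done} true.
\end{enumerate}

Suppose a block starts with content $C$ in $M$ and \textit{done} false. By
induction, if \textit{ok} is true at the start of iteration $j$, then $C(h)=E(h)$
for all $h<j$ and the content of $M$ is
\[
[C(j-1),\ldots,C(0),C(j),C(j+1),\ldots].
\]
Step (a) moves $C(j)$ to the front, and step (b) makes \textit{fail} true exactly
when $C(j)\neq E(j)$. In that case step (c) restores the content $C$, and the rest
of the block changes neither $M$ nor \textit{done}.

If no iteration fails, then $C=E$ and the content is the reversal of $E$. The step
$\sev(E(0))$ flattens it, and the following revisions build $f(C)$. Since
\textit{done} is now true, later blocks leave $M$ alone. The final $\lex(M)$ puts
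$M$ before all other models.
\end{proof}

The theorem assumes nothing about the models labelled $0$. The sequences for
successive changes can therefore be concatenated, all using the same variable $y$.

If there are $\beta$ orders on $W$, the sequence has $O(N^2\beta)$ steps. For the
worst map this is optimal within a factor $O(N^2)$ among sequences with one
auxiliary variable. Indeed, there are $\beta^\beta$ maps and at most
$(10\cdot4^N+1)^\ell$ such sequences of length at most $\ell$. Since
$\beta\geq2^{N-1}$, some map needs $\Omega(\beta)$ steps.

\section{Conclusions}
\label{concl}

Under uniform reductions with auxiliary variables, mixing is necessary for full
expressive power, and mixing two suitable operators is sufficient. Lexicographic
revision, the target of the algorithm in~\cite{mixed}, is the only one of the ten
that belongs to no minimal complete set. The reductions of that article are
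unaffected as computational tools. Theorem~\ref{noread} shows that three of them
must consult the current order. The writing operators also have a counterpart
there: they are refinement and the three revisions shown to be bottom-refining in
its complexity analysis.

Individual uniform reductions were known before. Besides those in~\cite{mixed},
Booth and Meyer~\cite{boothmeyer} decomposed restrained revision into refinement
and natural revision. Rott~\cite{rott06,rott12} obtained several operators as
special cases of two-place ones. These results relate particular operators, while
Theorem~\ref{main} concerns all maps and includes the impossibility results.

The closest later work is Liberatore's study of abilities~\cite{abilities}. It asks
whether, for all orders $C$ and $G$, some sequence of revisions leads from $C$ to
$G$. The sequence is chosen after $C$, whereas here it is chosen before, and the
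two classifications differ widely. Very radical, severe and moderate severe
revision are each shown there to reach every non-flat order from every order, yet
even together they are not complete. Plain severe revision is among the weakest
operators in that study, yet it is one of only three that can read. The
comparison of natural and lexicographic histories in~\cite{states} is about the
size needed to represent one order, not about maps between orders.

Sauerwald and Beierle~\cite{sb} proved iterated revision Turing complete by
designing, for each machine, an operator on ranking functions that simulates it.
In the present constructions the operators are standard ones, and the computation
is carried by the formulae. The form of Theorem~\ref{main} follows Post's
criterion for Boolean connectives~\cite{post}, which also lists the maximal
incomplete classes. Auxiliary variables play a role similar to that of ancilla
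bits in the classification of reversible gates~\cite{ags}.

Two quantitative problems are left open. The first is how many auxiliary
variables each of the fourteen pairs needs, since Section~\ref{complete} makes no
attempt to save them. The second is which maps a complete set defines by sequences
of size polynomial in the number of variables.

\begin{thebibliography}{99}

\bibitem{ags}
S.~Aaronson, D.~Grier, and L.~Schaeffer.
The classification of reversible bit operations.
In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2017.

\bibitem{agm}
C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson.
On the logic of theory change: Partial meet contraction and revision functions.
\emph{Journal of Symbolic Logic}, 50:510--530, 1985.

\bibitem{boothmeyer}
R.~Booth and T.~Meyer.
Admissible and restrained revision.
\emph{Journal of Artificial Intelligence Research}, 26:127--151, 2006.

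\bibitem{boutilier}
C.~Boutilier.
Iterated revision and minimal change of conditional beliefs.
\emph{Journal of Philosophical Logic}, 25(3):263--305, 1996.

\bibitem{grove}
A.~Grove.
Two modellings for theory change.
\emph{Journal of Philosophical Logic}, 17:157--170, 1988.

\bibitem{mixed}
P.~Liberatore.
On mixed iterated revisions. arXiv:2104.03571, 2021.
Journal version: Mixed iterated revisions: Rationale, algorithms, and complexity.
\emph{ACM Transactions on Computational Logic}, 24(3), 2023.

\bibitem{states}
P.~Liberatore.
Representing states in iterated belief revision. arXiv:2305.09200, 2023.

\bibitem{abilities}
P.~Liberatore.
Iterated belief revision: from postulates to abilities. arXiv:2507.02319, 2025.

\bibitem{nayak}
A.~Nayak.
Iterated belief change based on epistemic entrenchment.
\emph{Erkenntnis}, 41:353--390, 1994.

\bibitem{papini}
O.~Papini.
Iterated revision operations stemming from the history of an agent's observations.
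In \emph{Frontiers in Belief Revision}, pages 279--301. Springer, 2001.

\bibitem{post}
E.~L. Post.
\emph{The Two-Valued Iterative Systems of Mathematical Logic}.
Princeton University Press, 1941.

\bibitem{rott06}
H.~Rott.
Revision by comparison as a unifying framework: Severe withdrawal, irrevocable
revision and irrefutable revision.
\emph{Theoretical Computer Science}, 355(2):228--242, 2006.

\bibitem{rott09}
H.~Rott.
Shifting priorities: Simple representations for twenty-seven iterated theory
change operators.
In \emph{Towards Mathematical Philosophy}, pages 269--296. Springer, 2009.

\bibitem{rott12}
H.~Rott.
Bounded revision: Two-dimensional belief change between conservative and moderate
revision.
\emph{Journal of Philosophical Logic}, 41(1):173--200, 2012.

\bibitem{rottpag}
H.~Rott and M.~Pagnucco.
Severe withdrawal (and recovery).
\emph{Journal of Philosophical Logic}, 28(5):501--547, 1999.

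\bibitem{sb}
K.~Sauerwald and C.~Beierle.
Iterated belief change, computationally.
In \emph{Principles of Knowledge Representation and Reasoning (KR)}, 2022.
arXiv:2202.08856.

\bibitem{spohn}
W.~Spohn.
Ordinal conditional functions: A dynamic theory of epistemic states.
In \emph{Causation in Decision, Belief Change, and Statistics}, pages 105--134.
Kluwer, 1988.

\end{thebibliography}

\end{document}
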